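\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,textwidth=16cm,textheight=24cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\shape}{\searrow\nearrow\searrow}

\title{Integral stochastic orders of generalized order statistics beyond transform-ordered families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arab, Lando, Oliveira and Rychlik showed that an integral stochastic order between two generalized order statistics passes from a reference baseline $G$ to every baseline $F$ that dominates $G$ in the matching transform order. We weaken this hypothesis for the increasing convex, increasing concave and star-shaped orders, assuming continuous baselines with interval support and finite means. We consider pairs of parameter vectors $(\gamma,\beta)$ that satisfy a sign condition and have $\min_i\beta_i\le\lambda$. The comparison passes from $G$ to $F$ for all such pairs if and only if the transform order holds between certain tail averages of $F$ and $G$, of index $\lambda$. For the increasing convex and star-shaped orders, the sign condition excludes no comparison of $m$-generalized order statistics. In particular, for comparisons of a sample maximum or a classical record with a statistic of higher rank, a monotone mean residual life can replace a monotone failure rate.

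\medskip
\noindent Mathematics Subject Classification 2020: 60E15, 62G30, 62N05.

\medskip
\noindent Keywords and phrases: generalized order statistics, record values, transform order, dmrl order, expected proportional shortfall.
\end{abstract}

\section{Introduction}

Order statistics, records and censored failure times often have to be ranked when only the shape of the parent distribution is known. A standard method is to rank them under a convenient reference distribution $G$ and then to carry the result over to the unknown distribution $F$. This paper asks how much must be known about $F$ for the second step.

Lando et al.\ (2021) carried increasing concave comparisons of order statistics from $G$ to $F$ when $F^{-1}\circ G$ is concave, and Arab et al.\ (2025) treated general integral orders. The main theorem of Arab et al.\ (2026) extends this to the generalized order statistics (GOS) of Kamps (1995): if a family $\mathcal H$ of nondecreasing functions is closed under composition and contains $F^{-1}\circ G$, then every comparison in the order generated by $\mathcal H$ passes from $G$ to $F$. They apply it to GOS with parameters in arithmetic progression ($m$-GOS), for the increasing convex, increasing concave and star-shaped orders. For exponential $G$, the hypothesis is that the failure rate of $F$ is decreasing (DFR), increasing (IFR), or decreasing on average (DFRA). The weaker properties of decreasing or increasing mean residual life (DMRL, IMRL) have been used to compare spacings, by Kirmani (1996) and Zhao et al.\ (2008) among others. We know of no transfer theorem based on them.

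We prove such a theorem for the same three orders, for continuous baselines with interval support and finite means. It covers pairs of GOS whose parameters satisfy a sign condition, which we call admissibility. These include all the pairs of $m$-GOS treated explicitly by Arab et al.\ (2026), and many pairs outside the $m$-GOS model. The convex transform order is replaced by the dmrl order of Kochar and Wiens (1987), and the star order by the expected proportional shortfall order of Belzunce et al.\ (2012). Both are imposed on the minimum of $\lambda$ observations, where $\lambda$ bounds the smallest parameter of a specified member of the pair. These conditions are also necessary for the transfer to hold for all such pairs. The hypothesis of Arab et al.\ (2026) is their limit as $\lambda\to\infty$.

We do not treat other families $\mathcal H$. An example shows that, for the increasing concave order, admissibility cannot simply be dropped.

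\section{Preliminaries and main theorem}

Every baseline $F$ is assumed continuous, with an interval as its support. Thus
\[
Q_F(t)=F^{-1}(1-e^{-t}),\qquad t>0,
\]
is continuous and strictly increasing. In statements on star-shaped functions and orders, baselines are also supported in $[0,\infty)$.

Let $\xi,\xi_1,\xi_2,\ldots$ be independent standard exponential variables. For a vector $\gamma$ with $0<\gamma_1\le\cdots\le\gamma_r$, put $S_\gamma=\sum_{i=1}^r\xi_i/\gamma_i$. Denote its density, distribution function and survival function by $p_\gamma$, $P_\gamma$ and $\bar P_\gamma$. The $r$-th GOS with parameters $\gamma$ and baselines $F$ and $G$ are distributed as
\[
X_\gamma=Q_F(S_\gamma),\qquad Y_\gamma=Q_G(S_\gamma).
\]
The second parameter vector is $\beta$, with $0<\beta_1\le\cdots\le\beta_q$.

We write $X\preceq_{icx}Y$, $X\preceq_{icv}Y$ or $X\preceq_{ss}Y$ if $\E h(X)\le\E h(Y)$ for all nondecreasing $h$ that are convex, concave or star-shaped, respectively. For integrable variables, these relations are equivalent, respectively, to
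\begin{equation}\label{char}
\E(X-x)_+\le\E(Y-x)_+,\quad \E(x-X)_+\ge\E(x-Y)_+,\quad \E[X;X>x]\le\E[Y;Y>x]
\end{equation}
for all $x$. The usual stochastic order $\preceq_{st}$ implies all three, and $\preceq_{ss}$ implies $\preceq_{icx}$; see Shaked and Shanthikumar (2007, Section 4.A).

\begin{definition}
Extend the shorter of $\gamma,\beta$ by entries $+\infty$ to length $\max(r,q)$. The pair $(\gamma,\beta)$ is \emph{admissible} if there are no $i<j<k$ with $\gamma_i<\beta_i$, $\gamma_j>\beta_j$ and $\gamma_k<\beta_k$.
\end{definition}

In particular, the pair is admissible if $\gamma_i-\beta_i$ changes sign at most once.

For $\lambda>0$, define
\[
V_F(t)=\E Q_F(t+\xi/\lambda)=\lambda e^{\lambda t}\int_t^\infty e^{-\lambda s}Q_F(s)\,ds,\qquad
M_F(t)=e^{\lambda t}\int_t^\infty e^{-\lambda s}\,dQ_F(s).
\]
When $V_F$ is finite, $M_F=V_F-Q_F>0$ and $V_F'=\lambda M_F$. The variable $X_{1:\lambda}=Q_F(\xi/\lambda)$ has survival function $(1-F)^\lambda$, and $M_F(t)$ is its mean residual life at age $Q_F(t)$. We replace $F^{-1}\circ G=Q_F\circ Q_G^{-1}$ by
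\[
T_\lambda=V_F\circ V_G^{-1}.
\]
This function is convex (concave) if and only if $M_F/M_G$ is nondecreasing (nonincreasing), which is the dmrl order between the two minima. We call it star-shaped if $T_\lambda(x)/x$ is nondecreasing on its domain. This means that $V_F/V_G$ is nondecreasing, or equivalently $M_F/Q_F\ge M_G/Q_G$, which is the expected proportional shortfall order between the minima.

\begin{theorem}\label{main}
Let $\lambda>0$, and let $F,G$ be baselines such that $Q_F(\xi/\lambda)$ and $Q_G(\xi/\lambda)$ are integrable. Fix one of the implications
\begin{align}
Y_\gamma\preceq_{icx}Y_\beta&\ \Longrightarrow\ X_\gamma\preceq_{icx}X_\beta,\label{icx}\\
Y_\beta\preceq_{icv}Y_\gamma&\ \Longrightarrow\ X_\beta\preceq_{icv}X_\gamma,\label{icv}\\
Y_\gamma\preceq_{ss}Y_\beta&\ \Longrightarrow\ X_\gamma\preceq_{ss}X_\beta,\label{ss}
\end{align}
and consider only pairs for which the four GOS have finite means. The following are equivalent.
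\begin{enumerate}[(a)]
\item $T_\lambda$ is convex in case \eqref{icx}, concave in case \eqref{icv}, and star-shaped in case \eqref{ss}.
\item The implication holds for every admissible pair with $\beta_1\le\lambda$.
\item The implication holds for every pair of $m$-GOS with $\gamma_1=\beta_1=\lambda$.
\end{enumerate}
For (a)$\Rightarrow$(b), finiteness of $V_F$ and $V_G$ on $(0,\infty)$ may replace integrability of the minima.
\end{theorem}

\begin{remark}\label{mgos}
For two $m$-GOS, $\gamma_i-\beta_i$ is affine in $i\le\min(r,q)$. The pair can therefore fail to be admissible only if both $\gamma_1<\beta_1$ and $r>q$. This proves (b)$\Rightarrow$(c). If $\gamma_1<\beta_1$, then $\bar P_\gamma(t)>\bar P_\beta(t)$ for large $t$, so the premises of \eqref{icx} and \eqref{ss} are false. Hence (a) gives \eqref{icx} and \eqref{ss} for all pairs of $m$-GOS with finite means and $\beta_1\le\lambda$, whatever their ranks and common differences. Pairs of $m$-GOS with equal ranks or equal common differences are always admissible.
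\end{remark}

The remaining implications are proved in the next section.

\section{Admissible pairs of generalized order statistics}

We first describe the shape of
\[
\rho=p_\gamma/p_\beta\qquad\text{and}\qquad R=\bar P_\gamma/\bar P_\beta .
\]
A function has \emph{shape} $\shape$ if, for some $0\le\tau\le\tau'\le\infty$, it is nonincreasing on $(0,\tau)$, nondecreasing on $(\tau,\tau')$ and nonincreasing on $(\tau',\infty)$. The idea of deforming one parameter vector into the other appears in Yu (2017), who proved single crossing of distribution functions of gamma convolutions. We combine it with the following result.

\begin{lemma}[Gale and Nikaid\^o, 1965, Theorem 3]\label{GN}
Let $\Psi:[0,1]^d\to\mathbb R^d$ be differentiable, and let all principal minors of its Jacobian be positive everywhere. Then $\Psi(s)\le\Psi(0)$ coordinatewise only for $s=0$.
\end{lemma}

Write $e_\omega(t)=e^{-\omega t}$, and let $*$ denote convolution on $[0,\infty)$.

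\begin{lemma}\label{TP}
Let $g=e_{\theta_1}*\cdots*e_{\theta_n}$ and $\kappa(\omega,t)=\frac{\partial}{\partial t}\frac{(g*e_\omega)(t)}{g(t)}$. If $\omega_1>\cdots>\omega_d$ and $0<t_1<\cdots<t_d$, then $\det[\kappa(\omega_j,t_i)]>0$.
\end{lemma}

\begin{proof}
Let $j\le d$. Laplace transforms show that $g,g*e_{\omega_1},\ldots,g*e_{\omega_j}$ are linearly independent. A nontrivial linear combination of them solves a linear differential equation of order $n+j$ with constant coefficients and real characteristic roots. By Rolle's theorem it has at most $n+j-1$ real zeros, counted with multiplicity. At least $n-1$ of these lie at the origin, so it has no zero of order $j+1$ in $(0,\infty)$. Hence the Wronskian
\[
W(g,g*e_{\omega_1},\ldots,g*e_{\omega_j})=g^{j+1}\,W\bigl(\kappa(\omega_1,\cdot),\ldots,\kappa(\omega_j,\cdot)\bigr)
\]
does not vanish there.

To find its sign, write $g*e_\omega=\sum_{k\ge0}(-\omega)^k\mathcal I^{k+1}g$, where $\mathcal I$ is integration from $0$. Since $g(t)\sim t^{n-1}/(n-1)!$, the function $\kappa(\omega,\cdot)$ is analytic at $0$, and its $k$-th Taylor coefficient is a polynomial of degree $k$ in $-\omega$ with positive leading coefficient. At $t=0$, the last Wronskian is therefore a positive multiple of the Vandermonde determinant of $-\omega_1<\cdots<-\omega_j$. So it is positive on $[0,\infty)$ for every $j\le d$. Positivity of these successive Wronskians implies positivity of the determinant (Karlin and Studden, 1966, Chapter XI, Theorem 1.1).
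\end{proof}

\begin{lemma}\label{shape}
If $(\gamma,\beta)$ is admissible, then both $\rho$ and $R$ have shape $\shape$.
\end{lemma}

\begin{proof}
For $\rho$, we must exclude points $t_1<t_2<t_3$ at which $(\log\rho)'$ has strict signs $+,-,+$. Suppose that they exist.

These signs persist if the infinite entries are replaced by a large number $L$. Indeed, let $\Gamma$ be an independent sum of standard exponentials, with density $u$. The density of $S_\gamma+\Gamma/L$ at $t>0$ tends to $p_\gamma(t)$, and its derivative
$\E[p_\gamma'(t-\Gamma/L);\Gamma<Lt]+p_\gamma(0+)Lu(Lt)$
tends to $p_\gamma'(t)$. The same holds for $\beta$. The signs also persist if we then add $j\delta$ to both $\gamma_j$ and $\beta_j$, with $\delta>0$ small. Neither change affects admissibility. We may thus assume that both vectors are finite, strictly increasing and of equal length.

Let $J_2=\{j:\gamma_j<\beta_j\}$. By admissibility, the indices with $\gamma_j>\beta_j$ split into a set $J_1$ lying above $J_2$ and a set $J_3$ lying below it. If $J_2$ is empty, put them all in $J_1$. Let $D=\{k:J_k\ne\emptyset\}$, which is nonempty because $\gamma\neq\beta$. For $s\in[0,1]^D$, set
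\[
\theta_j(s)=\beta_j+s_k(\gamma_j-\beta_j),\qquad j\in J_k,
\]
and $\theta_j(s)=\beta_j$ for the remaining indices. If $j\in J_3$ and $l\in J_2$, then $\theta_j\le\gamma_j<\gamma_l\le\theta_l$. If $l\in J_2$ and $j\in J_1$, then $\theta_l\le\beta_l<\beta_j\le\theta_j$.

Put $\Psi_i(s)=(-1)^i(\log p_{\theta(s)})'(t_i)$ for $i\in D$. The density $p_\theta$ is a constant multiple of the function $g$ in Lemma~\ref{TP}, and $\partial g/\partial\theta_j=-g*e_{\theta_j}$. Therefore
\[
\frac{\partial\Psi_i}{\partial s_k}=(-1)^{i+k}\sum_{j\in J_k}|\gamma_j-\beta_j|\,\kappa(\theta_j,t_i).
\]
The factors $(-1)^{i+k}$ do not change principal minors. These minors are positive by multilinearity, the ordering of the three blocks, and Lemma~\ref{TP}. But $\Psi_i(1,\ldots,1)-\Psi_i(0)=(-1)^i(\log\rho)'(t_i)<0$ for every $i\in D$, contradicting Lemma~\ref{GN}.

Finally, $R'$ has the sign of
\[
h(t)=\bar P_\gamma(t)-\rho(t)\bar P_\beta(t)=\int_t^\infty\bigl(\rho(s)-\rho(t)\bigr)p_\beta(s)\,ds,
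\]
and $h'=-\rho'\bar P_\beta$. With $\tau,\tau'$ the turning points of $\rho$, the function $h$ is nondecreasing on $(0,\tau)$, nonincreasing on $(\tau,\tau')$ and nonpositive afterwards. So $\{R'>0\}$ is an interval, possibly empty.
\end{proof}

In the next two lemmas, $a$ and $b$ are atomless positive measures on $(0,\infty)$ with full support. For a continuous weight $w>0$, write
\[
A_w(t)=\int_t^\infty w\,da,\qquad B_w(t)=\int_t^\infty w\,db,\qquad k_w=A_w/B_w,
\]
where the integrals are assumed finite for $t>0$. The first lemma is a preservation property of a kind known for distorted distributions; compare Arriaza and Sordo (2021).

\begin{lemma}\label{weight}
If $w/v$ is nondecreasing and $k_v$ is nondecreasing (nonincreasing), then $k_w$ is nondecreasing (nonincreasing).
\end{lemma}

\begin{proof}
Since $dk_w=(w/B_w)(k_w\,db-da)$,
\begin{equation}\label{crit}
k_w\text{ is nondecreasing}\iff da\le k_w\,db .
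\end{equation}
With $u=w/v$, Tonelli's theorem gives $A_w(t)=u(t)A_v(t)+\int_t^\infty A_v\,du$, and likewise for $B_w$. If $k_v$ is nondecreasing, it follows that $k_w\ge k_v$. Thus $da\le k_v\,db\le k_w\,db$. For the other case, exchange $a$ and $b$.
\end{proof}

\begin{lemma}\label{key}
Let $0\le t_0<c<\infty$. Let $U\ge0$ be bounded and right-continuous on $[t_0,\infty)$, with $U(t_0)=1$, $dU\ge0$ on $(t_0,c)$ and $dU\le0$ on $[c,\infty)$. Assume that $w(1-U)$ is integrable on $(t_0,\infty)$ with respect to $a$ and $b$. If $k_w$ is nondecreasing, then
\[
\int_{t_0}^\infty w(1-U)\,da\ \ge\ k_w(c)\int_{t_0}^\infty w(1-U)\,db .
\]
If $k_w$ is nonincreasing, the reverse inequality holds.
\end{lemma}

\begin{proof}
The integrability assumption and $A_w(c)<\infty$ give $\int A_w\,|dU|<\infty$, and similarly for $B_w$. By Fubini's theorem, the two integrals in the statement equal $-\int k_wB_w\,dU$ and $-\int B_w\,dU$. The measure $(k_w(c)-k_w)B_w\,dU$ is nonnegative in the first case and nonpositive in the second.
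\end{proof}

We use these lemmas with $v(t)=e^{-\lambda t}$ in two settings:
\begin{align}
da&=dQ_F, & db&=dQ_G, & k_v&=M_F/M_G, & w&=\bar P_\beta;\label{set1}\\
da&=Q_F\,dt, & db&=Q_G\,dt, & k_v&=V_F/V_G, & w&=p_\beta.\label{set2}
\end{align}
Writing $S_\beta=\xi_1/\beta_1+S'$, we have
\[
e^{\beta_1t}\bar P_\beta(t)=\E e^{\beta_1\min(t,S')},\qquad e^{\beta_1t}p_\beta(t)=\beta_1\E[e^{\beta_1S'};S'\le t].
\]
So $w/v$ is nondecreasing in both settings when $\beta_1\le\lambda$, and $k_w$ inherits the monotonicity of $k_v$. The second formula also shows that $V_F$ is finite whenever $X_\beta$ is integrable and $\beta_1\le\lambda$.

We can now compare condition (a) with the hypothesis of Arab et al.\ (2026).

\begin{proposition}\label{nest}
Fix one of the properties convex, concave or star-shaped, and consider the values of $\lambda$ for which $V_F$ and $V_G$ are finite, assuming there is one. If $T_\lambda$ has the property, so does $T_{\lambda'}$ for every such $\lambda'<\lambda$. Moreover, $F^{-1}\circ G$ has the property if and only if every $T_\lambda$ has it.
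\end{proposition}

\begin{proof}
The first claim is Lemma~\ref{weight} with $w(t)=e^{-\lambda't}$. If $F^{-1}\circ G$ is convex or star-shaped, then $da=\varphi\,db$ with $\varphi$ nondecreasing, in \eqref{set1} or \eqref{set2} respectively. Hence $k_v\ge\varphi$, and \eqref{crit} applies. The concave case follows by exchanging $F$ and $G$. Conversely, $V_F\to Q_F$ and $V_G\to Q_G$ pointwise as $\lambda\to\infty$, and the inequalities defining each property pass to the limit.
\end{proof}

\begin{example}
The inclusions can be strict. Let $G$ be standard exponential, so that $M_G=1/\lambda$. For $0<c<1$, define $F$ by $Q_F(0)=0$ and $Q_F'(t)=2\pm(t+c)e^{-t}$. As $Q_F''$ changes sign, $F$ is neither IFR nor DFR. However,
\[
M_F'(t)=\mp\frac{e^{-t}}{\lambda+1}\Bigl(t+c-\frac{\lambda}{\lambda+1}\Bigr).
\]
So $T_\lambda$ is concave (upper sign) or convex (lower sign) exactly when $\lambda\le c/(1-c)$. With the lower sign and such $\lambda$, we also have $Q_F(t)=\int_0^t(\lambda M_F-M_F')\le\lambda tM_F(t)$, so $T_\lambda$ is star-shaped. Yet $Q_F(t)/t$ initially decreases, so $F$ is not DFRA.
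\end{example}

\subsection{Increasing convex and increasing concave orders}

Put
\[
I_F(t)=\int_t^\infty\bar P_\beta(1-R)\,dQ_F,\qquad L_F(t)=\int_0^t\bar P_\beta(R-1)\,dQ_F .
\]
By \eqref{char}, $X_\gamma\preceq_{icx}X_\beta$ if and only if $I_F\ge0$, and $X_\beta\preceq_{icv}X_\gamma$ if and only if $L_F\ge0$. Also $I_F(0)=-L_F(\infty)=\E X_\beta-\E X_\gamma$. In this subsection $\tau,\tau'$ are the turning points of $R$.

\begin{proof}[Proof of (a)$\Rightarrow$(b) for \eqref{icx}]
Assume $I_G\ge0$. If $R\le1$, then $I_F\ge0$ trivially. Otherwise, since $R(0)=1$, Lemma~\ref{shape} shows that $\{R>1\}$ is an interval $(t_0,t_1)$ with $\tau\le t_0<\tau'$ and $R(t_0)=1$. The function $I_F$ is nonincreasing before $t_0$, nondecreasing on $(t_0,t_1)$, and nonincreasing afterwards, and it tends to $0$. It is therefore enough to prove $I_F(t_0)\ge0$.

We have $\tau'<\infty$, since otherwise $I_G(t_0)<0$. In setting \eqref{set1}, $k_w$ is nondecreasing. Lemma~\ref{key} with $U=R$ gives $I_F(t_0)\ge k_w(\tau')I_G(t_0)\ge0$.
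\end{proof}

\begin{proof}[Proof of (a)$\Rightarrow$(b) for \eqref{icv}]
Assume $L_G\ge0$. This forces $R=1$ on $(0,\tau)$, so $R$ is nondecreasing on $(0,\tau')$ and nonincreasing afterwards. If $R\ge1$, then $L_F\ge0$ trivially. Otherwise $\tau'<\infty$, and $L_G\ge0$ forces $\tau'>0$. Now $k_w$ is nonincreasing in setting \eqref{set1}, and Lemma~\ref{key} with $t_0=0$ gives $I_F(0)\le k_w(\tau')I_G(0)\le0$. The function $L_F$ starts at $0$, is first nondecreasing and then nonincreasing, and has limit $-I_F(0)\ge0$. Hence $L_F\ge0$.
\end{proof}

The reference comparison is especially simple when
\begin{equation}\label{start}
r>q,\qquad\text{or}\qquad r=q\ \text{ and }\ \textstyle\prod_i\gamma_i<\prod_i\beta_i .
\end{equation}
Indeed, $p_\gamma(t)\sim t^{r-1}\prod_i\gamma_i/(r-1)!$ as $t\to0$, so \eqref{start} says that $\rho(0+)<1$. Then $R>1$ near $0$. For an admissible pair, $R-1$ thus changes sign at most once, from $+$ to $-$, and the formulas for $I_G$ and $L_G$ give
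\begin{equation}\label{means}
Y_\gamma\preceq_{icx}Y_\beta\iff\E Y_\gamma\le\E Y_\beta,\qquad
Y_\beta\preceq_{icv}Y_\gamma\iff\E Y_\beta\le\E Y_\gamma .
\end{equation}
In this case the increasing convex conclusion can be strengthened to the mean residual life order $\preceq_{mrl}$, by an argument of the type used by Belzunce et al.\ (2013).

\begin{corollary}\label{cor}
Let $(\gamma,\beta)$ be admissible and satisfy \eqref{start}, let $\beta_1\le\lambda$, and let the four GOS have finite means.
\begin{enumerate}[(i)]
\item If $T_\lambda$ is convex and $\E Y_\gamma\le\E Y_\beta$, then $X_\gamma\preceq_{icx}X_\beta$, and even $X_\gamma\preceq_{mrl}X_\beta$.
\item If $T_\lambda$ is concave and $\E Y_\gamma\ge\E Y_\beta$, then $X_\beta\preceq_{icv}X_\gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
In view of \eqref{means}, only the claim on $\preceq_{mrl}$ needs proof. At age $Q_F(t)$, the mean residual life of $X_\beta$ minus that of $X_\gamma$ is $N(t)/\bar P_\gamma(t)$, where $N(t)=-\int_t^\infty A_w\,dR$ in setting \eqref{set1}. The function $N$ is nondecreasing on $[0,\tau']$, with $N(0)=I_F(0)\ge0$. It is nonnegative after $\tau'$ because $dR\le0$ there.
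\end{proof}

The directions in Corollary~\ref{cor} agree with Lando et al.\ (2021, Theorem 8). Some statements in Section 3.1 of Arab et al.\ (2026) have the convex and concave cases interchanged: for $r>q$, the relation $X_\gamma\preceq_{icv}X_\beta$ is impossible, because $P_\gamma<P_\beta$ near $0$.

\begin{example}
Admissibility cannot be dropped from \eqref{icv}. Let $G$ be standard exponential, $\lambda\ge1$, $\beta=(1,1)$ and $\gamma=(\frac23,\frac23+\mu,\frac23+2\mu)$. Then $L_G\ge0$ for $\mu=0$, while $L_G(\infty)<0$ for large $\mu$. Take the largest $\mu$ for which $L_G\ge0$. Uniformly for bounded $\mu$, we have $L_G'(t)>0$ for small $t>0$ and for large $t$. By compactness, $L_G$ has a zero in $(0,\infty)$ at this largest $\mu$. Hence $(e^{\lambda t}L_G)'<0$, that is, $\lambda L_G+L_G'<0$, on some interval.

Let $M$ be smooth and nonincreasing, equal to $1+\varepsilon$ to the left of this interval and to $\varepsilon$ to its right, with $M'$ independent of $\varepsilon$. Define $F$ by $Q_F(0)=0$ and $Q_F'=\lambda M-M'$. Then $M_F=M$, so $T_\lambda$ is concave. But for small $\varepsilon>0$,
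\[
\E X_\gamma-\E X_\beta=\lambda\varepsilon L_G(\infty)+\int_0^\infty(\lambda L_G+L_G')\,|M'|\,dt<0 .
\]
\end{example}

\subsection{Star-shaped order}

By \eqref{char}, $X_\gamma\preceq_{ss}X_\beta$ if and only if
\[
K_F(t)=\int_t^\infty p_\beta(1-\rho)\,Q_F\,ds\ge0\qquad\text{for all }t>0 .
\]
Here $\tau,\tau'$ are the turning points of $\rho$.

\begin{proof}[Proof of (a)$\Rightarrow$(b) for \eqref{ss}]
Assume $K_G\ge0$, and let $\Delta=P_\beta-P_\gamma$. If $\Delta\le0$, then $X_\gamma\preceq_{st}X_\beta$ and we are done. Otherwise, $\Delta$ attains a positive maximum at some $t_0\in(0,\infty)$. Since $\Delta'=p_\beta(1-\rho)$, we have $\rho(t_0)=1$, with $\rho<1$ somewhere before $t_0$ and $\rho>1$ somewhere after it. Hence $\tau<t_0<\tau'$. Also $\tau'<\infty$, since otherwise $K_G(t_0)<0$. Lemma~\ref{key} in setting \eqref{set2}, with $U=\rho$, gives $K_F(t_0)\ge k_w(\tau')K_G(t_0)\ge0$.

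After $t_0$, the function $K_F$ is first nondecreasing and then nonincreasing, with limit $0$, so it is nonnegative there. For $0<t<t_0$, integration by parts and the maximality of $\Delta(t_0)$ give
\[
K_F(t)-K_F(t_0)=Q_F(t)\bigl(\Delta(t_0)-\Delta(t)\bigr)+\int_t^{t_0}\bigl(\Delta(t_0)-\Delta\bigr)\,dQ_F\ge0 .\qedhere
\]
\end{proof}

If an admissible pair satisfies \eqref{start}, then $\{\rho>1\}$ is a nonempty interval. The sign of $K_G'$ then shows that
\begin{equation}\label{sscrit}
Y_\gamma\preceq_{ss}Y_\beta\iff K_G(t_*)\ge0,\qquad t_*=\inf\{t:\rho(t)>1\}.
\end{equation}

\subsection{Necessity of the shape conditions}

For $n\ge1$ and $\nu>0$, the $m$-GOS with parameters $(\lambda,\lambda+\nu,\ldots,\lambda+n\nu)$ is distributed as $Q_F(\xi/\lambda+Z)$, where
\[
Z=Z_{n,\nu}=\sum_{i=1}^n\frac{\xi_i}{\lambda+i\nu}.
\]
The density of $\xi/\lambda+Z$ is $\lambda\E[e^{-\lambda(t-Z)};Z<t]=O(e^{-\lambda t})$. So this GOS is integrable, with mean $\E V_F(Z)$. Note also that $|V_F(z)|+|V_G(z)|\le Ce^{\lambda z}$ for $z>0$. If $\beta$ and $\gamma$ are of this form and $\gamma$ is the longer vector, then the pair is admissible and satisfies \eqref{start}.

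The inequality $\log\E e^{s(\xi-1)}\le s^2$ for $|s|\le\frac12$ and the identity $\min_z\E|\xi-z|=\log2$ yield
\begin{equation}\label{conc}
\E e^{\nu|Z-\E Z|/2}\le2e^{\pi^2/24},\qquad \E|Z-z|\ge\frac{\log2}{\lambda+\nu}\quad\text{for all }z .
\end{equation}
Consequently, if $\nu\to\infty$ while $\E Z$ stays bounded, then for each $\delta>0$,
\begin{equation}\label{tail}
\E\bigl[e^{\lambda Z};|Z-\E Z|>\delta\bigr]=O(e^{-\delta\nu/4}).
\end{equation}
For $z>0$ and $n>\lambda z$, there is a unique $\nu_n(z)>0$ for which $\E Z=z$. Call the resulting variable $Z_n(z)$. Since the harmonic series diverges, $\nu_n(z)\to\infty$. By \eqref{tail}, $\E\varphi(Z_n(z))\to\varphi(z)$ whenever $\varphi$ is measurable, continuous at $z$, and satisfies $|\varphi(u)|\le Ce^{\lambda u}$.

\begin{proof}[Proof of (c)$\Rightarrow$(a) for \eqref{icx} and \eqref{icv}]
Suppose that $T=T_\lambda$ is not convex. Then $T$ exceeds its chord $\ell$ somewhere in an interval $[x_1,x_2]$. For small $\varepsilon>0$, the function $T(x)-\ell(x)+\varepsilon(x-x_1)(x-x_2)$ attains its maximum over this interval at an interior point $x_0=V_G(z_0)$. So, for some constant $c$,
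\begin{equation}\label{par}
T(x)\le T(x_0)+c(x-x_0)-\varepsilon(x-x_0)^2,\qquad x_1\le x\le x_2 .
\end{equation}
Choose $\delta>0$ such that $V_G$ maps $\Omega=[z_0-2\delta,z_0+2\delta]\subset(0,\infty)$ into $[x_1,x_2]$, and let $c_1=\min_\Omega V_G'>0$.

We have $\E V_G(Z_n(z_0\pm\delta))\to V_G(z_0\pm\delta)$, and $\E V_G(Z_{n,\nu})$ is continuous in $\nu$. For large $n$, there is therefore a $\nu$ between $\nu_n(z_0+\delta)$ and $\nu_n(z_0-\delta)$ such that $Z=Z_{n,\nu}$ satisfies $\E V_G(Z)=x_0$. Moreover, $|\E Z-z_0|\le\delta$, and $\nu\to\infty$ with $n$. By \eqref{par}, \eqref{tail} and the Cauchy--Schwarz inequality,
\[
\E V_F(Z)-V_F(z_0)\le-\varepsilon c_1^2\bigl(\E[\,|Z-z_0|;Z\in\Omega]\bigr)^2+O(e^{-\delta\nu/4}).
\]
By \eqref{conc} and \eqref{tail}, the squared term is at least a constant multiple of $\nu^{-2}$. The right side is thus negative for large $n$. Fix such an $n$, and let $\beta$ be the corresponding vector. Then $\E Y_\beta=V_G(z_0)$ and $\E X_\beta<V_F(z_0)$.

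Choose $z<z_0$ with $V_F(z)>\E X_\beta$, and let $\gamma$ correspond to $Z_N(z)$. For large $N>n$, we have $\E Y_\gamma<\E Y_\beta$ and $\E X_\gamma>\E X_\beta$. By \eqref{means}, this pair violates \eqref{icx}.

If $T$ is not concave, the same argument applied to $-T$ gives $\beta$ with $\E Y_\beta=V_G(z_0)$ and $\E X_\beta>V_F(z_0)$. Taking $z$ slightly larger than $z_0$ gives $\E Y_\gamma>\E Y_\beta$ and $\E X_\gamma<\E X_\beta$, which violates \eqref{icv}.
\end{proof}

\begin{proof}[Proof of (c)$\Rightarrow$(a) for \eqref{ss}]
If $V_F/V_G$ is not nondecreasing, there are $z_0>0$ and $\eta\in(0,1)$ with
\begin{equation}\label{eta}
\frac{M_F(z_0)}{V_F(z_0)}<\eta<\frac{M_G(z_0)}{V_G(z_0)} .
\end{equation}
Let $Z=Z_n(z_0)$ and $\nu=\nu_n(z_0)$. Let $z>0$ be the unique solution of $\E(z-Z)_+=\eta\,\E(Z-z)_+$, and put $\sigma=\E(Z-z)_+$. Then $z_0-z=(1-\eta)\sigma$ and $\sigma\le\E|Z-z_0|+z_0-z$, so $\eta\sigma\le\E|Z-z_0|$. Also $(1+\eta)\sigma=\E|Z-z|$. By \eqref{conc}, $\sigma$ is of exact order $1/\nu$, and $z\to z_0$ as $n\to\infty$.

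Define
\[
\varphi_F(t,u)=\E\bigl[Q_F(u+\xi/\lambda);\,u+\xi/\lambda>t\bigr]=e^{-\lambda(t-u)_+}V_F(\max(t,u)).
\]
As $u$ and $z$ tend to $z_0$,
\[
\varphi_F(z,u)-V_F(z)=\lambda M_F(z_0)(u-z)_+-\lambda V_F(z_0)(z-u)_++o(|u-z|).
\]
Together with \eqref{tail}, this gives
\[
D_F:=\E\varphi_F(z,Z)-V_F(z)=\lambda\sigma\bigl(M_F(z_0)-\eta V_F(z_0)\bigr)+o(1/\nu),
\]
and the same formula holds for $G$. By \eqref{eta}, we can fix $n$ such that $D_F<0<D_G$. This fixes $z$ and the vector $\beta$.

Now let $\gamma$ correspond to $Z_N(z)$, with $N\to\infty$. We have $K_F(t)=\E\varphi_F(t,Z)-\E\varphi_F(t,Z_N(z))$. So $K_F(z)\to D_F<0$, and $X_\gamma\preceq_{ss}X_\beta$ fails for large $N$.

On the other hand, $p_\gamma(t)$ tends to $0$ for $t<z$ and to $\lambda e^{-\lambda(t-z)}$ for $t>z$, while $p_\beta$ is positive and continuous with $p_\beta(z)<\lambda$. For every small $\delta>0$, it follows that $\rho(z-\delta)<1<\rho(z+\delta)$ for large $N$. Since $\{\rho>1\}$ is an interval, the point $t_*$ in \eqref{sscrit} tends to $z$. Joint continuity of $\varphi_G$ and \eqref{tail} give $K_G(t_*)\to D_G>0$. Hence $Y_\gamma\preceq_{ss}Y_\beta$ for large $N$, which violates \eqref{ss}. This completes the proof of Theorem~\ref{main}.
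\end{proof}

\section{Order statistics and $k$-th record values}

Take as reference the generalized Pareto distribution with $Q_G(t)=(1-e^{-\alpha t})/\alpha$, read as $Q_G(t)=t$ for $\alpha=0$. Assume $\alpha>-\min(\gamma_1,\beta_1)$ and $\lambda\ge\beta_1$. Then $M_G(t)=e^{-\alpha t}/(\lambda+\alpha)$. So $T_\lambda$ is convex (concave) exactly when
\[
(1-F(x))^{-\lambda-\alpha}\int_x^\infty(1-F(y))^\lambda\,dy
\]
is nondecreasing (nonincreasing) in the interior of the support. The means required in Corollary~\ref{cor} are $\E Y_\gamma=\alpha^{-1}\bigl(1-\prod_i\gamma_i/(\gamma_i+\alpha)\bigr)$, or $\sum_i1/\gamma_i$ for $\alpha=0$.

We spell out the case $\alpha=0$, assuming that all the means involved are finite. The order statistic $X_{j:m}$ has parameters $(m-j+1,\ldots,m)$. The $m$-th value $R_m^{(j)}$ of the $j$-th records has $m$ parameters equal to $j$. Remark~\ref{mgos} and Corollary~\ref{cor} give the following.

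\begin{corollary}\label{os}
Let $i>j$ and $d=\sum_{l=n-i+1}^n\frac1l-\sum_{l=m-j+1}^m\frac1l$.
\begin{enumerate}[(a)]
\item If $X_{1:m-j+1}$ is DMRL and $d\ge0$, then $X_{j:m}\preceq_{icv}X_{i:n}$.
\item If $X_{1:m-j+1}$ is IMRL and $d\le0$, then $X_{i:n}\preceq_{mrl}X_{j:m}$ and $X_{i:n}\preceq_{icx}X_{j:m}$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{rec}
Let $n>m$.
\begin{enumerate}[(a)]
\item If $X_{1:j}$ is DMRL and $n/k\ge m/j$, then $R_m^{(j)}\preceq_{icv}R_n^{(k)}$.
\item If $X_{1:j}$ is IMRL and $n/k\le m/j$, then $R_n^{(k)}\preceq_{mrl}R_m^{(j)}$ and $R_n^{(k)}\preceq_{icx}R_m^{(j)}$.
\end{enumerate}
\end{corollary}

The inequalities on $d$ are those obtained under IFR and DFR by Lando et al.\ (2021) and Arab et al.\ (2025). Weakening the shape assumption therefore costs nothing in the parameters. For $j=m$ in Corollary~\ref{os} and $j=1$ in Corollary~\ref{rec}, the assumption is just that $F$ is DMRL or IMRL.

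For the star-shaped order, criterion \eqref{sscrit} is likewise unchanged, and DFRA is replaced by $\lambda tM_F(t)\ge Q_F(t)$. This says that the mean residual life of $X_{1:\lambda}$ is at least the reciprocal of its average failure rate.

\begin{example}
Let $F$ have support $[0,\infty)$ and a positive continuous failure rate $h$ that first decreases and then increases. Then $Q_F'=1/h(Q_F)$ first increases and then decreases, and $e^{-\lambda t}M_F'(t)=\int_t^\infty e^{-\lambda s}\,dQ_F'(s)$. So $M_F'\le0$ everywhere if and only if $M_F'(0)\le0$; compare Arriaza et al.\ (2026, Corollary 2.11). This condition reads
\[
\lambda\,h(0)\,\E X_{1:\lambda}\le1 .
\]
Parts (a) of the two corollaries thus hold for every such bathtub failure rate that satisfies this inequality, with $\lambda=m-j+1$ and $\lambda=j$, respectively.
\end{example}

\section{Bounds for exceedance probabilities}

Section 5 of Arab et al.\ (2026) bounds the probability that $X\sim F$ exceeds an expected GOS, using Jensen's inequality and the convex transform order. The same bounds hold under our weaker condition, and no admissibility assumption is involved.

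\begin{proposition}
Let $\beta_1\le\lambda$, let $X_\beta$ and $Y_\beta$ be integrable, and put $\pi=G(\E Y_\beta)$.
\begin{enumerate}[(a)]
\item If $T_\lambda$ is concave, then $\mathbb P(X\ge\E X_\beta)\ge1-\pi$.
\item If $T_\lambda$ is convex, then $\mathbb P(X\ge\E X_\beta)\le1-\pi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Define $c$ by $Q_G(c)=\E Y_\beta$, so that $\mathbb P(X\ge Q_F(c))=e^{-c}=1-\pi$. For $U=\mathbf 1_{[0,c)}/\bar P_\beta$,
\[
\int_0^\infty\bar P_\beta(1-U)\,dQ_F=\E X_\beta-Q_F(c),
\]
and the corresponding integral for $G$ vanishes. Lemma~\ref{key} in setting \eqref{set1} gives $\E X_\beta\le Q_F(c)$ in case (a), and the reverse inequality in case (b).
\end{proof}

For instance, the bound $\mathbb P(X\ge\E R_r^{(k)})\ge e^{-r/k}$, given by Arab et al.\ (2026) for IFR baselines, holds whenever $X_{1:k}$ is DMRL and $R_r^{(k)}$ is integrable.

\section*{References}
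\begingroup\small\parindent0pt\parskip3pt

Arab, I., Lando, T. and Oliveira, P.E. (2025). Inequalities and bounds for expected order statistics from transform-ordered families. \emph{J. Appl. Probab.}; arXiv:2403.03802.

Arab, I., Lando, T., Oliveira, P.E. and Rychlik, T. (2026). Integral stochastic orders of $m$-generalized order statistics from transform-ordered nonparametric families. arXiv:2606.07022.

Arriaza, A., Belzunce, F. and Mart\'inez-Riquelme, C. (2026). Sufficient conditions for some transform orders based on the quantile density ratio. arXiv:2601.17501.

Arriaza, A. and Sordo, M.A. (2021). Preservation of some stochastic orders by distortion functions with application to coherent systems with exchangeable components. \emph{Appl. Stoch. Models Bus. Ind.} 37.

Belzunce, F., Mart\'inez-Riquelme, C. and Ruiz, J.M. (2013). On sufficient conditions for mean residual life and related orders. \emph{Comput. Statist. Data Anal.} 61, 199--210.

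Belzunce, F., Pinar, J.F., Ruiz, J.M. and Sordo, M.A. (2012). Comparison of risks based on the expected proportional shortfall. \emph{Insurance Math. Econom.} 51, 292--302.

Gale, D. and Nikaid\^o, H. (1965). The Jacobian matrix and global univalence of mappings. \emph{Math. Ann.} 159, 81--93.

Kamps, U. (1995). \emph{A Concept of Generalized Order Statistics}. Teubner.

Karlin, S. and Studden, W.J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.

Kirmani, S.N.U.A. (1996). On sample spacings from IMRL distributions. \emph{Statist. Probab. Lett.} 29, 159--166.

Kochar, S.C. and Wiens, D.P. (1987). Partial orderings of life distributions with respect to their aging properties. \emph{Naval Res. Logist.} 34, 823--829.

Lando, T., Arab, I. and Oliveira, P.E. (2021). Second-order stochastic comparisons of order statistics. \emph{Statistics} 55; arXiv:2006.02302.

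Shaked, M. and Shanthikumar, J.G. (2007). \emph{Stochastic Orders}. Springer.

Yu, Y. (2017). On the unique crossing conjecture of Diaconis and Perlman on convolutions of gamma random variables. \emph{Ann. Appl. Probab.} 27; arXiv:1607.02689.

Zhao, P., Li, X., Li, Z. and Xu, M. (2008). Stochastic comparisons of spacings of record values from one or two sample sequences. \emph{Statistics} 42, 167--177.

\endgroup
\end{document}
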